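\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prune}{prune}
\newcommand{\dconn}{d^*_{\mathrm{conn}}}
\newcommand{\dconv}{d^*_{\mathrm{conv}}}
\newcommand{\W}{\mathrm{W}}

\begin{document}

\title{Connected and Convex $r$-Gather on Trees,\\ One Edge at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$r$-Gather on Trees, One Edge at a Time}
\institute{}
\maketitle

\begin{abstract}
Connected $r$-gather asks for a partition of a graph into connected clusters
of weight at least~$r$ whose largest diameter is as small as possible. On
trees it coincides with convex $r$-gather. Van Dijk, Ki\ss{}ler, Pl\"atz,
Richter, and Rollin showed that the optimum of an $n$-node tree with positive
edge lengths and non-negative node weights can be computed in $O(n^2\log n)$
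time, and in $O(nr\log r)$ time if all lengths and weights are~$1$. We give a
simpler proof of both bounds. Following a classical scheme for tree
partitioning, we insert the edges one at a time and either cut or keep each
of them. The resulting dynamic program has two rules and applies them to all
pairs of table entries. A short potential argument shows that this brute-force
evaluation is fast enough.

\keywords{$r$-gather \and connectivity \and convexity \and tree partitioning
\and dynamic programming}
\end{abstract}

\section{Introduction}\label{sec:intro}

A location can be kept private by reporting only a group of at least $r$
locations that contains it. The $r$-gather problem~\cite{aggarwal} asks for
groups that are large enough for this purpose and, subject to that, as
compact as possible. Van Dijk, Ki\ss{}ler, Pl\"atz, Richter, and
Rollin~\cite{dijk} study it in graphs, where they minimize the largest cluster
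diameter and require the clusters to be \emph{connected} or \emph{convex}.
Their main algorithmic result~\cite[Thm.~12]{dijk} solves both variants
exactly on trees.

\paragraph{Our contribution.}
We give a short, self-contained proof of that result with the same running
times (Theorem~\ref{thm:main}). These are $O(n^2\log n)$ for trees with
positive edge lengths and non-negative node weights, and $O(nr\log r)$ for
trees with unit lengths and unit weights. Section~\ref{sec:prelim} defines the
problem, and Section~\ref{sec:trees} presents the algorithm and its analysis.
As a by-product, exchanging the roles of depth and weight in the algorithm
gives a running time of $O(n(r+\log n)\log n)$ for trees with positive edge
lengths and unit node weights (Corollary~\ref{cor:unit}). This corollary is
the only statement whose proof uses an outside result.

\paragraph{Related work and terminology.}
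Both of our tools are known. Partitioning a tree by attaching one child
subtree at a time goes back at least to Lukes~\cite{lukes}. Ito, Nishizeki,
Schr\"oder, Uno, and Zhou~\cite{ito} use this scheme for
\emph{$(l,u)$-partitions}, in which cluster weights are bounded from both
sides. Our operation $\oplus$ is modeled on the formulation of their method by
Buchin and Selbach~\cite{buchin}, with a diameter test in place of the upper
weight bound. The estimate in Lemma~\ref{lem:count} is of the kind used by
Tamir~\cite{tamir} for the $p$-median problem, and it appears with the same
constant in the work of Cole and Karloff~\cite[Sec.~5]{cole}. We include a
proof. What we add is the observation that these tools suffice for
$r$-gather.

\paragraph{Comparison to previous work.}
From~\cite{dijk} we keep the binary search on the diameter, the bound of
Lemma~\ref{lem:upper}, and the idea of describing an unfinished cluster by its
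depth and weight. Their recursion treats all children of a node at once. It
assigns a depth budget to one designated branch and derives from it a common
cap for the others. The recursion is proved correct for non-zero
entries~\cite[Lem.~9]{dijk}, a second pass repairs the remaining entries, and
a further lemma reduces the budgets to a finite grid~\cite[Lem.~11]{dijk}. The
time bounds then rely on running maxima, on shared sums in which infinite
terms are counted separately, and on pointer scans along three monotone runs
of queries~\cite[App.~C]{dijk}.

None of these steps is needed here. When only two clusters meet, the diameter
constraint is a single inequality, so no branch has to be designated or
capped. Our tables list only pairs that are attained by some partition, so
they have no special values to repair and no budgets to round. The tables are
unsorted and are combined by a double loop. In exchange, we have to bound the
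total length of these loops, which is done in Lemma~\ref{lem:count}.

\section[Connected and Convex r-Gather]{Connected and Convex
$\boldsymbol{r}$-Gather}\label{sec:prelim}

Let $T=(V,E)$ be a tree with $n$ nodes, positive edge lengths, and node
weights $\mathrm{w}_v\ge0$. The \emph{weight} $\W(C)$ of a set $C\subseteq V$
is the sum of its node weights, and its \emph{diameter} is the largest
distance in $T$ between two of its nodes. A \emph{subtree} is a non-empty node
set that induces a connected subgraph. Arithmetic operations and comparisons
take constant time.

\begin{definition}\label{def:gather}
For $r>0$, an \emph{$r$-gather} is a partition of $V$ into clusters of weight
at least~$r$. It is \emph{connected} if all clusters are subtrees, and
\emph{convex} if each cluster contains a shortest path between any two of its
nodes. Its \emph{cost} is the maximum diameter of a cluster. The minimum costs
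in the two variants are $\dconn$ and~$\dconv$.
\end{definition}

Paths in a tree are unique, so the two variants coincide and $\dconn=\dconv$.
We assume $\W(V)\ge r$, as no $r$-gather exists otherwise. For unit node
weights we assume $r>1$, as in~\cite{dijk}, and round $r$ up to an integer.

\begin{lemma}[{cf.~\cite[Lem.~4]{dijk}}]\label{lem:upper}
If all edge lengths and node weights are~$1$, then $\dconn\le 2r-2$.
\end{lemma}
\begin{proof}
Take a connected $r$-gather with as many clusters as possible. If a cluster
contained a path on $2r$ nodes, deleting the middle edge of that path would
split the cluster into two subtrees with at least $r$ nodes each. Hence every
path inside a cluster has at most $2r-2$ edges. \qed
\end{proof}

\section{Edge-by-Edge Algorithm for Trees}\label{sec:trees}

We fix $d\ge0$ and decide whether $\dconn\le d$. Choose a root~$\rho$, and let
the \emph{depth} $h(v)$ of a node $v$ be its distance from~$\rho$. The
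\emph{top} of a subtree is its unique node of least depth.

\begin{definition}\label{def:partial}
A \emph{partial solution} of a subtree $A$ is a partition of $A$ into subtrees
of diameter at most~$d$, all of which have weight at least~$r$, except
possibly the \emph{open cluster} $C$ that contains the top of~$A$. Its
\emph{signature} is the pair $(\max_{x\in C}h(x),\,\W(C))$. We write $S(A)$
for the set of signatures of the partial solutions of~$A$.
\end{definition}

We call the two coordinates of a pair its depth and its weight. By definition,
$\dconn\le d$ holds exactly if $S(V)$ contains a pair of weight at least~$r$.
For a finite set $X$ of pairs, $\prune(X)$ keeps only the heaviest pair of
each depth. The \emph{table} of $A$ is the possibly empty set
$L(A)=\prune(S(A))$.

For a node $u$ and sets $X,Y$ of pairs, let $X\oplus_u Y$ consist of all pairs
that the following rules produce from some $(a,p)\in X$ and $(b,q)\in Y$:
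\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{cut:}  & (a,\ p)            & \text{if } q\ge r,\\[2pt]
\text{keep:} & (\max(a,b),\ p+q)  & \text{if } a+b-2h(u)\le d.
\end{array}
\]

\begin{lemma}\label{lem:merge}
Let $A$ and $B$ be disjoint subtrees with tops $u$ and~$v$, where $v$ is a
child of~$u$. Then $L(A\cup B)=\prune\big(L(A)\oplus_u L(B)\big)$.
\end{lemma}
\begin{proof}
The only edge between $A$ and $B$ is~$uv$. In a partial solution of $A\cup B$,
therefore, only the open cluster can meet both $A$ and~$B$, and deleting $uv$
leaves partial solutions of $A$ and of~$B$.

Conversely, take partial solutions of $A$ and $B$ with open clusters $C$ and
$D$ and signatures $(a,p)$ and $(b,q)$. There are two ways to put them
together. Leaving $C$ and $D$ apart gives a partial solution of $A\cup B$
exactly if $q\ge r$, and its signature is $(a,p)$. Uniting them gives a
partial solution exactly if all $x\in C$ and $y\in D$ are at distance at
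most~$d$, and its signature is $(\max(a,b),p+q)$. The path from $x$ to $y$
ascends to $u$ and then descends, so its length is $h(x)+h(y)-2h(u)$, and the
largest such length is $a+b-2h(u)$. Hence $S(A\cup B)=S(A)\oplus_u S(B)$.

Finally, if $p$ or $q$ is increased, an applicable rule remains applicable,
and its output has the same depth and no smaller weight. So pruning $S(A)$ and
$S(B)$ beforehand does not change the pruned result. \qed
\end{proof}

Algorithm~\ref{alg:decide} maintains a partition of $V$ into subtrees, which
we call \emph{pieces}, and stores the table of each piece at its top. It
starts with the $n$ singletons and merges the piece of each node $v\ne\rho$
into that of its parent~$u$. Since $u$ comes after $v$ in post-order, both
nodes are still the tops of their pieces at that moment, and
Lemma~\ref{lem:merge} applies. At the end $L_\rho=L(V)$, so the answer is
correct.

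\begin{algorithm}[t]
\caption{Testing whether $\dconn\le d$.}\label{alg:decide}
\begin{algorithmic}[1]
\State $L_v\gets\{(h(v),\mathrm{w}_v)\}$ for every node $v$
\For{each node $v\ne\rho$ in post-order, with parent $u$}
  \State $L_u\gets\prune(L_u\oplus_u L_v)$
\EndFor
\State \Return whether $L_\rho$ contains a pair of weight at least $r$
\end{algorithmic}
\end{algorithm}

The running time rests on the following count.

\begin{lemma}[cf.~\cite{cole,tamir}]\label{lem:count}
Let $k\ge1$ and $\sigma(A)=\min(\lvert A\rvert,k)$. The sum of
$\sigma(A)\sigma(B)$ over all merges of two pieces $A,B$ is at most $2kn$.
\end{lemma}
\begin{proof}
The function $\varphi(x)=2kx-x^2/2$ is non-negative and increasing on
$[0,2k]$. Give each piece $A$ the potential $\varphi(\sigma(A))$. In a merge
with $\sigma(A)=s$ and $\sigma(B)=t$ we have $\sigma(A\cup B)\le s+t\le2k$, so
the total potential drops by at least
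\[
\varphi(s)+\varphi(t)-\varphi(s+t)=st.
\]
The total potential starts at $n\varphi(1)<2kn$ and never becomes negative.
\qed
\end{proof}

\begin{theorem}[{\cite[Thm.~12]{dijk}}]\label{thm:main}
For a tree with positive edge lengths and non-negative node weights,
$\dconn=\dconv$ can be computed in $O(n^2\log n)$ time. If all edge lengths
and node weights are~$1$, then $O(nr\log r)$ time suffices.
\end{theorem}
\begin{proof}
Put $k=d+1$ if the edge lengths are~$1$ and $d$ is an integer, and put $k=n$
otherwise. Let $A$ be a piece with top~$u$. The pairs in $L(A)$ have distinct
depths, each of which is the depth of a node of $A$ and lies in
$[h(u),h(u)+d]$. Hence $\lvert L(A)\rvert\le\min(\lvert A\rvert,k)=\sigma(A)$.

A merge thus generates at most $2\sigma(A)\sigma(B)$ pairs by a double loop.
To prune them in linear time, we record the heaviest pair of each depth in one
global array of length~$n$, and then read off and clear the cells that were
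used. With unit lengths, a depth is its own array index. Otherwise, we sort
the node depths once, in $O(n\log n)$ time, and let each depth carry its rank
as its index. By Lemma~\ref{lem:count}, Algorithm~\ref{alg:decide} then runs
in $O(kn)$ time.

The optimum is one of the at most $n^2$ distances between nodes,
including~$0$. We compute these by $n$ traversals of~$T$, sort them, and
perform a binary search with $O(\log n)$ tests of $O(n^2)$ time each. With
unit lengths and weights, Lemma~\ref{lem:upper} lets us search
$\{0,\dots,2r-2\}$ instead, using $O(\log r)$ tests of $O(nr)$ time each. \qed
\end{proof}

This completes the proof of the main result. The two rules are also monotone
in the depths, which allows a second way of pruning. We combine it with
capping the weights at~$r$, as in~\cite[Lem.~31]{dijk}, and with a theorem of
Frederickson and Johnson~\cite{fj}: given $j$ and an $n$-node tree with
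positive edge lengths, the $j$-th largest of its $\binom n2$ pairwise
distances can be found in $O(n\log n)$ time.

\begin{corollary}\label{cor:unit}
For a tree with positive edge lengths and unit node weights, $\dconn=\dconv$
can be computed in $O(n(r+\log n)\log n)$ time.
\end{corollary}
\begin{proof}
Replace the weight $p$ of each signature by $\min(p,r)$, and replace $p+q$ in
the keep rule by $\min(p+q,r)$. Capping $p$ and $q$ affects neither this value
nor the test $q\ge r$, so $S(A\cup B)=S(A)\oplus_u S(B)$ still holds. Now let
$\prune$ keep the pair of least depth for each weight. If $a$ or $b$ is
decreased, an applicable rule remains applicable, and its output has the same
weight and no larger depth. Hence Lemma~\ref{lem:merge} remains true. The
weights in $L(A)$ are distinct integers between $1$ and
$\min(\lvert A\rvert,r)$ and serve as array indices, so a test takes $O(nr)$
time by Lemma~\ref{lem:count} with $k=r$. Since $r>1$, the optimum is the
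distance between two distinct nodes. A binary search on its rank $j$ needs
$O(\log n)$ selections and tests. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On trees, connected and convex $r$-gather can be solved within the time bounds
of~\cite{dijk} by deciding for one edge at a time whether to cut or keep it.
The diameter objective enters only through the inequality $a+b-2h(u)\le d$.
This test is available because all paths between two merged pieces pass
through one node. Our argument therefore does not address the question
in~\cite{dijk} of whether connected $r$-gather has a polynomial-time algorithm
on graphs of treewidth~$2$.

\end{document}
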